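# Tight Dimension-Free Bounds for Tuning Logistic Regression Under the 0-1 Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization coefficients of logistic regression are often chosen to maximize validation accuracy, but existing guarantees for tuning them across problem instances control only a surrogate loss. This paper determines the sample complexity for the 0-1 loss itself. In the model of Balcan, Nguyen and Sharma, who posed the question, we show that no PAC guarantee is possible, even with two features. The answer changes when the classifier has an intercept and each dataset is split into training and validation parts by coin flips. Suppose we see $T$ datasets of $n$ examples each, with features of bounded norm in any dimension, and the $\ell_2$ coefficient is bounded away from zero. With no other assumption on the data, the minimax excess error for tuning the $\ell_1$ and $\ell_2$ coefficients together is $\Theta(\sqrt{\log n/T}+1/\sqrt n)$. The upper bound extends to arbitrary convex penalties. For the $\ell_2$ penalty alone, the rate is $\Theta(\sqrt{\log\log n/T})$ when $T\le n$. Our main tool is a Littlewood–Offord inequality for the predictions of penalized logistic regression.

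## 1 Introduction

Regularized logistic regression is a standard method for binary classification. Given examples $(x_i,y_i)$ with $y_i\in\{\pm1\}$, it minimizes an objective of the form

$$\sum_i \log\big(1+e^{-y_i(x_i\cdot\beta+b)}\big)+\Omega_\lambda(\beta)$$

and predicts with the sign of $x\cdot\beta+b$. Its accuracy depends on the coefficients $\lambda$ of the penalty $\Omega_\lambda$. When many related datasets are available, one can learn $\lambda$ from them. How many datasets does it take to classify almost as well as the best $\lambda$?

Balcan, Nguyen and Sharma [1] gave the first guarantee in this setting. It concerns the logistic validation loss with either an $\ell_1$ or an $\ell_2$ penalty. For the 0-1 loss it bounds the error by about four times the best logistic loss, which need not be close to the best error. They asked for a true PAC guarantee. They also left open the joint tuning of both penalties and the computational cost of tuning.

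The difficulty is that the solution path has no closed form, and an arbitrarily accurate approximation of it can still give the wrong signs. We show that the signs can indeed be arbitrarily complicated. We then show that a random split keeps almost all predictions away from zero, whatever the data and the convex penalty. Our contributions are:

- We prove a small-ball inequality for the fitted score at any point (Theorem 3.1). The only randomness is the split. The bound has no dependence on the dimension and needs no smoothness of the penalty.

- We deduce a guarantee for tuning any $d$ convex penalties together with a ridge term under the 0-1 loss (Theorem 3.2). For fixed $d$, a grid of polynomial size suffices.

- We find the minimax rate for the Elastic Net penalty (Corollary 3.6). For excess error $\epsilon\ge C/\sqrt n$, the sample complexity is $\Theta(\log n/\epsilon^2)$. For $\epsilon\le c/\sqrt n$, no number of instances suffices in unbounded dimension.

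- For the $\ell_2$ penalty alone and $\epsilon\ge C/\sqrt n$, we show that the sample complexity is $\Theta(\log\log n/\epsilon^2)$ (Corollary 4.4).

- We answer the question of [1], in its original model, in the negative (Theorem 4.5). Some change to that model is therefore necessary.

### 1.1 Related work

**Tuning regularized linear models.** For linear regression with $p$ features, the Elastic Net validation loss has pseudo-dimension $\Theta(p)$ [1], improving on [2]. This approach has been extended to several hyperparameters for objectives with algebraic structure [3, 4]. Balcan, Goyal and Sharma [5] obtain bounds that do not grow with $p$ for linear regression, under a Lipschitz loss and distributional assumptions within each task. For logistic regression, [1] bounds the pseudo-dimension of an approximation to the logistic validation loss. That guarantee was recovered in a Pfaffian framework [6] and improved by Goyal et al. [7]. To our knowledge, none of these results bounds the excess 0-1 error of exact logistic regression. On the computational side, exact minimization of the Lasso validation loss is NP-hard [8].

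**Data-driven algorithm design.** Discontinuous losses are often handled through dispersion [9], which says that discontinuities do not cluster. It is usually derived from inputs with bounded densities or from continuous randomness inside the algorithm. We obtain a property of this kind from the discrete randomness of the split.

**Anti-concentration.** The Littlewood–Offord–Erdős inequality [10] treats linear functions of coin flips. The function here is defined by a nonsmooth optimization problem. We couple the split with a slightly tilted split, following a method of Chatterjee [11]. Our tilt is related to the fact that outcome-dependent sampling shifts the logit in a logistic model [12, 13]. We use a version that needs no correct model and survives any penalty. One lower bound uses the classical device of extracting monomials from an activation function by finite differences [14].

## 2 Problem setting

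A *dataset* consists of $n$ examples $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$. We take $n\ge4$ even for convenience. The dimension $p$ is arbitrary and may vary between datasets. A *split* is a vector $w\in\{0,2\}^n$. Example $i$ is used for training if $w_i=2$ and for validation otherwise. A *problem instance* $P$ is a dataset together with a split.

Write $\ell(t)=\log(1+e^{-t})$ and $\sigma(t)=1/(1+e^{-t})$. For $\theta=(\beta,b)$, the *score* of $x$ is $f_\theta(x)=x\cdot\beta+b$. The fitted model minimizes $L_w(\theta)+\Omega_\lambda(\beta)$, where

$$L_w(\theta)=\frac1n\sum_{i=1}^n w_i\,\ell\big(y_if_\theta(x_i)\big),\qquad \Omega_\lambda(\beta)=\frac{\lambda_0}{2}\|\beta\|^2+\sum_{k=1}^d\lambda_kR_k(\beta).$$

Norms are Euclidean unless marked. Each $R_k$ is finite, convex and nonnegative, with $R_k(0)=0$. The $\ell_2$ penalty is the case $d=0$. The Elastic Net is the case $d=1$, $R_1=\|\cdot\|_1$. If the training set contains only one label, we set $\beta=0$ and $b=\pm\infty$ accordingly ($+\infty$ if it is empty).

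**Assumption 1** (Bounded features). *Every feature vector satisfies $\|x_i\|\le1$.*

**Assumption 2** (Bounded coefficients). *We tune over $\Lambda=[\lambda_{\min},\lambda_{\max}]\times[0,\lambda_{\max}]^d$, where $0<\lambda_{\min}<\lambda_{\max}$. We write $\kappa=\max\{1,1/\lambda_{\min}\}$.*

The *validation error* $h(\lambda,P)$ is the fraction of validation examples with $y_if_\theta(x_i)\le0$ at the fitted $\theta$. It is zero if there are no validation examples.

Unless stated otherwise, an instance is generated by drawing a dataset from an arbitrary distribution $\mathcal D$ and then drawing $w$ uniformly and independently. The examples within a dataset need not be independent. Let $h_{\mathcal D}(\lambda)=\mathbb E\,h(\lambda,P)$. A learner sees $T$ independent instances and returns $\hat\lambda\in\Lambda$. The *minimax excess error* is

$$\mathcal E(n,T)=\inf_{\text{learners}}\ \sup_{\mathcal D}\Big(\mathbb E\,h_{\mathcal D}(\hat\lambda)-\inf_{\lambda\in\Lambda}h_{\mathcal D}(\lambda)\Big).$$

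Our upper bounds control

$$\mathrm{Dev}_T=\mathbb E\sup_{\lambda\in\Lambda}\Big|\frac1T\sum_{t=1}^Th(\lambda,P^{(t)})-h_{\mathcal D}(\lambda)\Big|.$$

Empirical risk minimization (ERM) has expected excess error at most $2\,\mathrm{Dev}_T$. By McDiarmid's inequality, the same bound holds with probability $1-\delta$ after adding $O(\sqrt{\log(1/\delta)/T})$.

Constants in Theorems 3.1 and 3.2 are absolute. In the other results they may depend on $\lambda_{\min}$ and $\lambda_{\max}$. Lower bounds on $\mathcal E(n,T)$ assume that $n$ is large enough in terms of these two numbers.

## 3 Tight bounds for tuning convex penalties

### 3.1 A small-ball inequality for fitted scores

**Theorem 3.1.** *Let $\kappa\ge1$, and let $\Omega:\mathbb R^p\to\mathbb R$ be $(1/\kappa)$-strongly convex and minimized at $0$. Fix any dataset satisfying Assumption 1. Let $\theta_w$ minimize $L_w+\Omega$ for a uniform split $w$. Then, for all $\|x\|\le1$ and $\rho\ge0$,*

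$$\Pr\big(|f_{\theta_w}(x)|\le\rho\big)\le C\Big(\rho\sqrt n+\frac{\kappa^2}{\sqrt n}\Big).$$

For fixed $\kappa$ both terms are necessary, as a dataset with zero features and balanced labels shows.

*Proof Sketch.* Multiply the weight of each example by $1+s\,y_i\sigma(y_if_\theta(x_i))$ and raise the intercept by $s$. To first order in $s$, every example's contribution to the gradient is unchanged. Since $\beta$ does not move, the penalty plays no role. We imitate this reweighting by moving about $sn$ random examples between the two parts of the split. For $s\gg\kappa^2/n$ the score then rises by about $s$, while the law of the split changes by only $s\sqrt n$ in total variation. Hence no interval of length $s$ carries much more than $s\sqrt n$ probability. Appendix B.2 gives the full proof. $\square$

### 3.2 Upper bound

**Theorem 3.2.** *Let $M\ge\max\{3,\kappa\lambda_{\max}\}$, and suppose that $\sum_kR_k(\beta)\le M$ whenever $\|\beta\|\le2\sqrt\kappa$. Then, for every $\mathcal D$,*

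$$\mathrm{Dev}_T\le C\left(\sqrt{\frac{(d+1)\log(n\log M)}{T}}+\frac{\kappa^2}{\sqrt n}\right).$$

*The same bound holds for the expected excess error of ERM over an explicit grid of $(n\log M)^{O(d+1)}$ points. If $d=1$, the bound on $\mathrm{Dev}_T$ holds without the condition on $R_1$.*

*Proof Sketch.* We divide $\Lambda$ into boxes on which the optimal training objective is nearly constant. By strong convexity, scores move by $O(\kappa/n)$ within a box. By Theorem 3.1, only an $O(\kappa^2/\sqrt n)$ fraction of scores is that close to zero on average. The details are in Appendix B.3. $\square$

The theorem covers group, fused and nuclear-norm penalties, as well as kernel logistic regression with a bounded kernel. For the Elastic Net with at most $p$ features, $M=O(\sqrt p)$. The grid then requires $\mathrm{poly}(n,\log p)$ convex fits per instance.

### 3.3 Lower bounds

A hard instance must remain hard after a random split, and its test points also take part in training. We deal with both issues by one reduction. For a finitely supported measure $\nu$, let $\beta_\nu(\lambda)$ minimize $\int\ell(z\cdot\beta)\,d\nu(z)+\Omega_\lambda(\beta)$.

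**Definition 1.** *Pairs $(\nu_1,u_1),\dots,(\nu_N,u_N)$ are **$\gamma$-shattered** if the following hold.*

- *Each $\nu_k$ has total mass $1/2$ on at most $1/\gamma$ points of the unit ball, and $\|u_k\|\le1$.*
- *For each $\tau\in\{\pm1\}^N$ there is $\lambda^\tau\in\Lambda$ such that, for every $k$ and every atom $z$ of $\nu_k$,*

$$\tau_k\,u_k\cdot\beta_{\nu_k}(\lambda^\tau)\ge\gamma\qquad\text{and}\qquad z\cdot\beta_{\nu_k}(\lambda^\tau)\ge\gamma.$$

**Lemma 3.3.** *If some $N$ pairs are $n^{-1/48}$-shattered, then $\mathcal E(n,T)\ge c\min\{1,\sqrt{N/T}\}-Cn^{-3/4}$.*

Soft thresholding can produce an arbitrary piecewise linear function of $\lambda_1$, which gives the following.

**Theorem 3.4.** *Let $d\ge1$, and let $R_1,\dots,R_d$ be the $\ell_1$ norms of $d$ disjoint blocks of features. Even with at most $dn$ features,*

$$\mathcal E(n,T)\ge c\min\big\{1,\sqrt{d\log n/T}\big\}-Cn^{-3/4}.$$

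The second term of Theorem 3.2 is also necessary. With probability of order $1/\sqrt n$ the training labels can be exactly balanced, and then arbitrarily small features decide every prediction.

**Theorem 3.5.** *For the Elastic Net, $\mathcal E(n,T)\ge c/\sqrt n$ for every $T$.*

These three results are proved in Appendices B.4–B.6. Together with Theorem 3.2, they determine the rate.

**Corollary 3.6.** *For logistic regression with the Elastic Net penalty and every $T\ge1$,*

$$\mathcal E(n,T)=\Theta\left(\min\Big\{1,\sqrt{\frac{\log n}{T}}\Big\}+\frac1{\sqrt n}\right),$$

*and ERM attains this rate.*

## 4 Hyperparameter tuning with a single penalty

With the $\ell_2$ penalty alone, exponentially fewer instances suffice as a function of $n$. Proofs for this section are in Appendix C.

### 4.1 Upper bound

Call a training set *balanced* if it has equally many examples of the two labels.

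**Lemma 4.1.** *Let $d=0$ and $\|x\|\le1$. If the training set is not balanced, the fitted score of $x$ vanishes for at most $C\log n$ values of $\lambda_0\ge\lambda_{\min}$.*

*Proof Sketch.* As a function of $1/\lambda_0$, the score extends to a bounded holomorphic function on a neighborhood that does not depend on the dimension. At $1/\lambda_0=0$ it is the log-ratio of the label counts, which has magnitude at least $1/n$. Jensen's formula then bounds the number of zeros. $\square$

The resulting guarantee holds for any way of splitting the data.

**Theorem 4.2.** *Let $d=0$. Let the dataset and split have any joint distribution, and let $q$ be the probability that the training set is balanced. Then*

$$\mathrm{Dev}_T\le C\sqrt{\log\log n/T}+2q.$$

*For uniform splits $q\le1/\sqrt n$. For training sets of odd size $q=0$.*

### 4.2 Lower bound

**Lemma 4.3.** *Let $d=0$ and $K=2^N$. There are $N$ pairs in $\mathbb R^2$ that are $e^{-CK^3}$-shattered, and whose masses are multiples of $1/(20K)$. The same holds for the penalty $\lambda_1\|\beta\|_1$ alone, with $\lambda_1\in[\lambda_{\min},\lambda_{\max}]$ and $\lambda_{\min}<1/10$.*

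Take $K$ of order $(\log n)^{1/3}$ and apply Lemma 3.3. The resulting bound matches Theorem 4.2.

**Corollary 4.4.** *For logistic regression with the $\ell_2$ penalty, let $r=\min\{1,\sqrt{\log\log n/T}\}$. Then*

$$cr-Cn^{-3/4}\le\mathcal E(n,T)\le Cr+4n^{-1/2}.$$

*In particular, $\mathcal E(n,T)=\Theta(r)$ for $T\le n$.*

### 4.3 Arbitrary splits

In the model of [1] there is no intercept, and the loss is averaged over the training set. The training and validation sets are arbitrary, and the training size is unbounded.

**Theorem 4.5.** *In that model, use the $\ell_2$ penalty, or the $\ell_1$ penalty with $\lambda_{\min}<1/10$. With two features in $[-1,1]$, one validation example and $20\cdot2^N$ training examples, the 0-1 validation loss class shatters $N$ instances. For every $T$ and every learner, there is a distribution on which some $\lambda$ has zero error and the learner has expected error at least $1/4$.*

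An intercept alone does not help. Adding $(-x,-y)$ for every training example $(x,y)$ forces $b=0$ and leaves $\beta$ unchanged.

## 5 Conclusion and future work

Tuning logistic regression for accuracy is impossible in the worst-case model of [1]. With an intercept and a random split, it has a dimension-free sample complexity, which we determined for the Elastic Net and $\ell_2$ penalties.

Several questions remain. Theorem 3.1 lets the training size fluctuate and normalizes the loss by a fixed constant. It therefore does not cover nonsmooth penalties under fixed-size or stratified splits. Our upper bounds need a ridge term, and we have not optimized their dependence on $\kappa$. This matters when features are bounded only entrywise, since rescaling them multiplies $\kappa$ by a factor of order $p$. We also do not know the exact $\ell_2$ rate for $T\gg n$.

## A Classical tools

**Chebyshev's inequality.** If $\xi_i$ are independent mean-zero vectors with $\|\xi_i\|\le B$, then $\Pr(\|\frac1n\sum_i\xi_i\|>t)\le B^2/(nt^2)$.

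**Maximal inequalities** [15]. Consider a class of $[0,1]$-valued functions and $T$ independent samples. If the class has $J$ members, the expected largest deviation of an empirical mean from its expectation is $O(\sqrt{\log(2J)/T})$. Suppose instead that on every sample the class has an $\epsilon$-cover of size $J(\epsilon)$ in the empirical $L_2$ norm. Then Dudley's bound on this quantity is $O\big(T^{-1/2}\int_0^1\sqrt{\log(2J(\epsilon))}\,d\epsilon\big)$.

**Pinsker's inequality** [16]. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

**Jensen's formula** [17]. Let $g$ be holomorphic on the unit disc, with $|g|\le B$ and $g(0)\ne0$. For $0<r<1$, it has at most $\log(B/|g(0)|)/\log(1/r)$ zeros in $|z|\le r$.

## B Lemmas and proof details for Section 3

### B.1 Basic structural results

Let $\Omega$ be as in Theorem 3.1, and allow weights $w\in[0,2]^n$. Put $a_i=(x_i,1)$, so $\|a_i\|\le\sqrt2$. We use $\sigma'=\sigma(1-\sigma)$ and $\sigma'(t+u)\ge e^{-|u|}\sigma'(t)$.

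Suppose both labels have positive weight. For a given $\beta$, the best intercept solves

$$\sum_iw_i\,\sigma(x_i\cdot\beta+b)=\sum_{i:\,y_i=1}w_i.\tag{1}$$

Since $\sigma$ is increasing, this intercept is a $1$-Lipschitz function of $\beta$. At the minimizer, let $\alpha_i=\sigma(-y_if_\theta(x_i))$. Then $\frac1n\sum_iw_i\alpha_iy_ix_i\in\partial\Omega(\beta)$, while $0\in\partial\Omega(0)$. Optimality in $b$ and strong convexity give

$$\sum_iw_i\alpha_iy_i=0,\qquad \frac{\|\beta\|^2}{\kappa}\le\frac1n\sum_iw_i\alpha_iy_i\,x_i\cdot\beta.\tag{2}$$

**Lemma B.1** (Stability). *Suppose $0<10m\le1/\kappa$ and $\frac1n\sum_iw_i\sigma'(f_{\theta^\circ}(x_i))\ge10m$. Let $\|\theta-\theta^\circ\|\le1/2$, and let $r$ be a subgradient of $L_w+\Omega$ at $\theta$ with $\|r\|<m/2$. Then $\|\theta_w-\theta\|\le\|r\|/m$.*

*Proof.* On the unit ball around $\theta^\circ$, the weighted average of $\sigma'$ is at least $10me^{-\sqrt2}\ge2m$. Also $(x_i\cdot u+c)^2\ge c^2/2-\|u\|^2$. So the Hessian form of $L_w$ in direction $(u,c)$ is at least $2m(c^2/2-\|u\|^2)$. Strong convexity of $\Omega$ contributes $10m\|u\|^2$. Thus $L_w+\Omega$ is $m$-strongly convex on the ball.

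Its minimizer over the ball is therefore within $\|r\|/m<1/2$ of $\theta$. That point is interior, so it is the global minimizer. $\square$

**Lemma B.2** (Curvature). *Let $\mu$ be the fraction of the dataset that carries the rarer label.*

1. *If $\mu<1/(100\kappa)$, then $\Pr(|f_{\theta_w}(x)|\le1)\le4/n$.*
2. *Otherwise, the minimizer $\theta^*$ for unit weights satisfies $W:=\frac1n\sum_i\sigma'(f_{\theta^*}(x_i))\ge c/\kappa$.*

*Proof.* For part 1, suppose $|f_{\theta_w}(x)|\le1$. By (2), $\frac1n\sum_iw_i\alpha_i\le4\mu$, and hence $\|\beta\|\le4\kappa\mu\le1/25$. All scores are then at most $2$ in magnitude, so every $\alpha_i\ge1/9$. This forces $\frac1n\sum_iw_i\le36\mu<1/2$, which has probability at most $4/n$.

For part 2, let $B=\|\beta^*\|$. There are three cases.

- Suppose $B\le1$. The scores lie in an interval of length $2$. By (1), that interval contains a point where $\sigma'=\mu(1-\mu)$. So $W\ge e^{-2}\mu/2$.
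- Suppose $|b^*|>2B$. All scores have one sign. The misclassified class has $\sum\alpha_i\ge\mu n/2$, and by (2) so does the other class. On that other class $\sigma'\ge\alpha_i/2$. So $W\ge\mu/4$.
- Otherwise $B>1$, and the margins $t_i=y_if_{\theta^*}(x_i)$ satisfy $|t_i|\le3B$. When $t_i>0$ we have $\alpha_i\le2\sigma'(t_i)$. So (2) gives $B^2/\kappa\le\frac1n\sum_i\alpha_it_i\le6BW$, and $W\ge1/(6\kappa)$. $\square$

### B.2 Proof of Theorem 3.1

By Lemma B.2 we may assume $W\ge c/\kappa$. Choose $m=c_0/\kappa$, with $c_0$ absolute, so that $40m\le\min\{W,1/\kappa\}$. Let $s=\rho/120$, and let $\eta\in(0,1/4)$ be an absolute constant to be fixed in Step 4. Implied constants in Steps 1–3 do not depend on $\eta$.

It suffices to prove the bound $O(s\sqrt n)$ when

$$\frac1{\eta^2m^2n}\le s\le\frac\eta{\sqrt n}.\tag{3}$$

Indeed, a smaller $s$ can be raised to the left endpoint, and the bound is trivial for $s>\eta/\sqrt n$. Condition (3) implies $s\le\eta m$ and $1/(m^4n)\le s\sqrt n$.

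**Step 1: The coupling.** Let $g_i(\theta)=-y_i\sigma(-y_if_\theta(x_i))a_i$ be the gradient of the $i$th loss. Put $\sigma_i'=\sigma'(f_{\theta^*}(x_i))$ and $v_i=y_i\sigma(y_if_{\theta^*}(x_i))$. The key identity is

$$v_i\,g_i(\theta^*)=-\sigma_i'a_i=-\partial_bg_i(\theta^*).\tag{4}$$

Form $w'$ from $w$, independently for each $i$. If $v_i>0$ and $w_i=0$, change the weight to $2$ with probability $sv_i$. If $v_i<0$ and $w_i=2$, change it to $0$ with probability $s|v_i|$. Then

$$\mathbb E[w_i'-w_i\mid w]=sv_i\omega_i,\qquad \omega_i=\begin{cases}2-w_i&\text{if }v_i>0,\\ w_i&\text{if }v_i<0.\end{cases}$$

The $w_i'$ are independent, with $\Pr(w_i'=2)=(1+sv_i)/2$. The KL divergence of their law from the uniform law is at most $ns^2$. So the total variation distance is at most $s\sqrt n$.

**Step 2: A typical event.** Call $w$ *regular* if $\frac1n\sum_iw_i\sigma_i'\ge10m$. This average has mean at least $20m$ for both $w$ and $w'$. So each fails to be regular with probability $O(1/(m^2n))$. Let $G$ be the event that $w$ is regular and

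$$\Big\|\frac1n\sum_i(w_i-1)g_i(\theta^*)\Big\|\le\eta m^2,\qquad\Big\|\frac1n\sum_i(w_i-\omega_i)\sigma_i'a_i\Big\|\le\eta m.$$

Chebyshev's inequality gives $\Pr(G^c)=O(1/(\eta^2m^4n))$. The first vector is a subgradient of $L_w+\Omega$ at $\theta^*$. By Lemma B.1, $\|\theta_w-\theta^*\|\le\eta m$ on $G$.

**Step 3: The coupling shifts the intercept.** Let $\tilde\theta=(\beta_w,b_w+s)$ and $r=\nabla L_{w'}(\tilde\theta)-\nabla L_w(\theta_w)$. Because $\tilde\theta$ and $\theta_w$ share the same $\beta$, the vector $r$ is a subgradient of $L_{w'}+\Omega$ at $\tilde\theta$. We have

$$\mathbb E[r\mid w]=\frac sn\sum_i\omega_iv_i\,g_i(\tilde\theta)+\frac1n\sum_iw_i\big(g_i(\tilde\theta)-g_i(\theta_w)\big).$$

Both $g_i$ and $\partial_bg_i$ are $O(1)$-Lipschitz. On $G$, the segment from $\theta_w$ to $\tilde\theta$ lies within $2\eta m$ of $\theta^*$. So (4) gives

$$\mathbb E[r\mid w]=\frac sn\sum_i(w_i-\omega_i)\sigma_i'a_i+O(\eta ms)=O(\eta ms).$$

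The conditional variance of $r$ is at most $8s/n$, which is at most $8\eta^2m^2s^2$ by (3). Hence $\xi:=\sqrt2\|r\|/m$ satisfies $\mathbb E[\xi^2\mid w]=O(\eta^2s^2)$ on $G$.

Let $G'\subseteq G$ be the event that, in addition, $w'$ is regular and $\|r\|<m/2$. Then $\Pr(G\setminus G')=O(1/(m^2n)+s^2)$. Write $f=f_{\theta_w}(x)$ and $f'=f_{\theta_{w'}}(x)$. On $G'$, Lemma B.1 gives $|f'-f-s|\le\xi$.

**Step 4: A test function.** For all real $u$ and $t$,

$$\arctan(u+t)-\arctan u\ge\frac{t-15t^2}{1+u^2}.\tag{5}$$

To see this, let $\zeta=it/(1+iu)$. The left side is $\arg(1+\zeta)$ and the right side is $\operatorname{Im}\zeta-15|\zeta|^2$. The quantity $|\arg(1+\zeta)-\operatorname{Im}\zeta|$ is at most $|\zeta|^2$ if $|\zeta|\le1/2$. Otherwise it is at most $\pi+|\zeta|\le15|\zeta|^2$.

Let $\varphi(u)=\arctan(u/\rho)$. By (5), on $G'$,

$$\varphi(f')-\varphi(f)\ge\frac{Y}{1+f^2/\rho^2},\qquad Y:=\frac{s-\xi}{\rho}-\frac{30(s^2+\xi^2)}{\rho^2}.$$

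We have $Y\le1$, and $Y=1/160$ when $\xi=0$. Fix $\eta$ small enough that $\mathbb E[Y\mid w]\ge1/200$ on $G$.

The range of $\varphi$ has length $\pi$, so Step 1 gives $\mathbb E[\varphi(f')-\varphi(f)]\le\pi s\sqrt n$. Therefore

$$\frac{\Pr(G,\ |f|\le\rho)}{400}\le\mathbb E\Big[\frac{\mathbf 1_G\,Y}{1+f^2/\rho^2}\Big]\le\pi s\sqrt n+(\pi+1)\big(1-\Pr(G')\big).$$

By (3), all the failure probabilities are $O(s\sqrt n)$. $\square$

### B.3 Proof of Theorem 3.2

Let $V(\lambda)$ be the infimum of the training objective. It is nondecreasing in each coordinate and lies in $[0,2]$. In particular, every fitted $\beta$ has norm at most $2\sqrt\kappa$. Let $\zeta=n^{-4}$.

**Step 1: Boxes.** Cut $[\lambda_{\min},\lambda_{\max}]$ into intervals whose endpoints have ratio at most $1+\zeta$. On every other axis, start with $[0,\zeta/M]$ and cut the remainder in the same way. This gives $(n\log M)^{O(d+1)}$ boxes. The grid consists of their lower corners.

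Let a box have lower corner $\lambda$ and upper corner $\lambda'$. Evaluating the objective for $\lambda'$ at the solution for $\lambda$ gives $V(\lambda')\le(1+\zeta)V(\lambda)+\zeta$. Thus

$$\mathbb E[V(\lambda')-V(\lambda)]\le3\zeta.\tag{6}$$

If $d=1$, we can obtain (6) with no bound on $R_1$. For each lower endpoint $\lambda_0$, the function $\lambda_1\mapsto\mathbb EV(\lambda_0,\lambda_1)$ is continuous, nondecreasing and $[0,2]$-valued. Cut its domain into $O(n^4)$ intervals on which it increases by at most $\zeta$. Raising $\lambda_0$ to its upper endpoint adds at most $2\zeta$.

**Step 2: Variation within a box.** Let $\theta$ be the solution at $\lambda$, and let $\theta''$ be the solution at any point $\lambda''$ of the box. By strong convexity,

$$V(\lambda)+\frac{\|\beta''-\beta\|^2}{2\kappa}\le L_w(\theta'')+\Omega_\lambda(\beta'')\le V(\lambda'')\le V(\lambda').$$

Suppose $V(\lambda')-V(\lambda)\le n^{-3}$. By (1), every score changes by at most $2\|\beta''-\beta\|\le3\kappa/n$. If the training set lacks a label, the predictions do not change at all.

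Define $U(P)=1$ if $V(\lambda')-V(\lambda)>n^{-3}$. Otherwise let $U(P)$ be the fraction of validation examples with $|f_\theta(x_j)|\le3\kappa/n$. Then $|h(\lambda'',P)-h(\lambda,P)|\le U(P)$ throughout the box.

The validation set has at least $n/4$ examples except with probability $4/n$. By (6), Markov's inequality and Theorem 3.1,

$$\mathbb EU\le\frac7n+\frac4n\sum_{j=1}^n\Pr\big(|f_\theta(x_j)|\le3\kappa/n\big)=O(\kappa^2/\sqrt n).$$

**Step 3: Conclusion.** The deviation at $\lambda''$ is at most the deviation at $\lambda$, plus the deviation of $U$, plus $2\mathbb EU$. Apply the finite maximal inequality to the two functions $h(\lambda,\cdot)$ and $U$ of every box. This bounds $\mathrm{Dev}_T$. Since $h_{\mathcal D}(\lambda)\le h_{\mathcal D}(\lambda'')+\mathbb EU$, the claim about the grid also follows. $\square$

### B.4 Proof of Lemma 3.3

Let $\gamma=n^{-1/48}$.

**Step 1: The datasets.** For $k\in[N]$ and $\chi\in\{\pm1\}$, dataset $(k,\chi)$ has three kinds of examples.

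- *Anchors.* For each atom $z$ of $\nu_k$, take $\lfloor n\nu_k(z)/2\rfloor$ copies each of $(z,+1)$ and $(-z,-1)$. Add $2\lfloor\gamma^5n/2\rfloor$ extra copies of $(z_0,+1)$ for one atom $z_0$.
- *Probes.* Half of the remaining examples are $(\chi\gamma^3u_k,+1)$.
- *Nulls.* The other half are $(0,-1)$.

Probes and nulls each make up a fraction $\mu_k\ge1/5$. Rounding changes the masses by $O(1/(\gamma n))=O(\gamma^6)$ in total. Let $h_{k,\chi}(\lambda)$ be the validation error averaged over the split.

**Step 2: The scores.** Fix any $\lambda\in\Lambda$. Put $\beta^\circ=\beta_{\nu_k}(\lambda)$ and $\theta^\circ=(\beta^\circ,0)$, so that $\|\beta^\circ\|\le\kappa$. Define

$$D=\chi\gamma^3u_k\cdot\beta^\circ,\quad A=\gamma^5\sigma(-z_0\cdot\beta^\circ),\quad H_0=\int\sigma'(z\cdot\beta^\circ)\,d\nu_k,\quad H=H_0+\frac{\mu_k}2.$$

Then $D=O(\gamma^3)$, $A=\Theta(\gamma^5)$ and $H_0=\Theta(1)$.

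Except with probability $O(1/(n\gamma^{12}))=O(n^{-3/4})$, the vectors $\nabla L_w(\theta^\circ)$ and $\nabla\partial_bL_w(\theta^\circ)$ are within $\gamma^6$ of their means. We work on this event. In the means, paired anchors cancel in $\partial_bL_w$ and in $\nabla_\beta\partial_bL_w$. So at $\theta^\circ$,

$$\partial_bL_w=-A+\frac{\mu_kD}4+O(\gamma^6),\qquad\nabla_\beta\partial_bL_w=O(\gamma^3),\qquad\partial_b^2L_w=H+O(\gamma^3).$$

Also $\nabla_\beta L_w(\theta^\circ)$ is within $O(\gamma^3)$ of the gradient of $\int\ell(z\cdot\beta)\,d\nu_k$ at $\beta^\circ$. Lemma B.1 gives $\|\theta_w-\theta^\circ\|=O(\gamma^3)$.

Expand the equation $\partial_bL_w(\theta_w)=0$ around $\theta^\circ$. The quadratic remainder is $O(\gamma^6)$. Nulls have score $b_w$, and probes have score $b_w+D+O(\gamma^6)$. Hence

$$\begin{aligned}H\cdot(\text{null score})&=A-\tfrac{\mu_k}4D+O(\gamma^6),\\ H\cdot(\text{probe score})&=A+\big(\tfrac{\mu_k}4+H_0\big)D+O(\gamma^6).\end{aligned}\tag{7}$$

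**Step 3: The errors.** By symmetry, each kind of example has the same expected share of the validation set as of the dataset, up to $2^{-n}$.

At $\lambda^\tau$, all anchors have margin at least $\gamma-O(\gamma^3)>0$. If $\chi=\tau_k$, then $D\ge\gamma^4$, and (7) shows that probes and nulls are also classified correctly. Thus

$$h_{k,\tau_k}(\lambda^\tau)=O(n^{-3/4}),\qquad h_{k,-\tau_k}(\lambda^\tau)\le2\mu_k+O(n^{-3/4}).\tag{8}$$

Now let $\lambda$ be arbitrary. If $|D|\le A/(\mu_k/4+H_0/2)$, then (7) shows that the nulls are misclassified for both values of $\chi$. Otherwise, both nulls and probes are misclassified for the value of $\chi$ that makes $D<0$. In either case,

$$h_{k,+}(\lambda)+h_{k,-}(\lambda)\ge2\mu_k-O(n^{-3/4}).\tag{9}$$

**Step 4: Assouad's argument** [16]. Let $a=\frac1{10}\min\{1,\sqrt{N/T}\}$. The distribution $\mathcal D_\tau$ picks $k$ uniformly and takes $\chi=\tau_k$ with probability $(1+a)/2$. Then

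$$h_{\mathcal D_\tau}=\frac1N\sum_k\Big(\frac{h_{k,+}+h_{k,-}}2+a\tau_k\frac{h_{k,+}-h_{k,-}}2\Big).$$

If $\tau$ and $\tau'$ differ in one coordinate, the laws of the $T$ instances have KL divergence at most $4a^2T/N$. Their total variation distance is therefore at most $1/5$. For uniform $\tau$, it follows that

$$\mathbb E\Big[\tau_k\,\frac{h_{k,+}(\hat\lambda)-h_{k,-}(\hat\lambda)}2\Big]\ge-\frac1{10}.$$

Let $\bar\mu\ge1/5$ be the average of the $\mu_k$. By (9), the learner's expected error is at least $\bar\mu-a/10-O(n^{-3/4})$. By (8), the best error is at most $(1-a)\bar\mu+O(n^{-3/4})$. The gap is at least $a/10-O(n^{-3/4})$. $\square$

### B.5 Proof of Theorem 3.4

First let $d=1$. Take $N=\lfloor(\log_2n)/200\rfloor$ and $K=2^N$. List the sign vectors in $\{\pm1\}^N$ as $\tau(0),\dots,\tau(K-1)$, and set $\tau(K)=\tau(K+1)=0$. For $j\in[K]$, define

$$u_{k,j}=\tau_k(j-1)-2\tau_k(j)+\tau_k(j+1).$$

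Backward induction on $t$ gives

$$\sum_{j=1}^Ku_{k,j}\,(j-t)_+=\tau_k(t),\qquad t=0,\dots,K-1.\tag{10}$$

Let every $\nu_k$ put mass $1/2$ on $z=K^{-2}(1,2,\dots,K)$, and fix $\lambda_0=\lambda_{\min}$. Given $t$, set

$$\beta_j=\frac{\alpha\,(j-t)_+}{\lambda_0K^2},\qquad\lambda_1=\frac{\alpha t}{K^2},$$

where $\alpha$ solves the scalar equation $\alpha=\sigma(-z\cdot\beta)/2$. A solution exists in $[\sigma(-\kappa)/2,\,1/4]$. Also $\lambda_1\le1/K\le\lambda_{\max}$.

Since $\lambda_0\beta_j=(\alpha z_j-\lambda_1)_+$, this $\beta$ satisfies the optimality conditions. By (10), both $\tau_k(t)\,u_k\cdot\beta/(4K)$ and $z\cdot\beta$ are at least $cK^{-3}\ge n^{-1/48}$. So the pairs $(\nu_k,u_k/(4K))$ are $n^{-1/48}$-shattered.

For general $d$, place one copy of the construction in each block. The coefficients of the blocks can be chosen separately, so all $dN$ pairs are shattered. Lemma 3.3 completes the proof. $\square$

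### B.6 Proof of Theorem 3.5

**Step 1: The datasets.** Let $N=100T$, $K=2^N$ and $p=4K$. Take $u_k$ from (10) and pad it with zeros. Put

$$z=\eta(1,2,\dots,p),\qquad u_{k,\chi}=\chi u_k-\frac{e_p}{2p}.$$

Dataset $(k,\chi)$ has two copies each of the anchors $(z,+1)$ and $(-z,-1)$. It also has $n/2-2$ copies each of the probes $(\delta u_{k,\chi},+1)$ and $(-\delta u_{k,\chi},-1)$.

With $n$ and $N$ fixed, we choose $\eta$ small, and then $\delta$ small in terms of $\eta$. Terms $o(1)$ refer to $\eta\to0$. Terms $O(\delta)$ may depend on $n$ and $N$. All are uniform over $\Lambda$ and over splits.

**Step 2: The types of split.** By (2), $\|\beta\|=o(1)$. By (1), $b$ is within $\|\beta\|$ of the log-ratio of the training label counts. So an unbalanced training set always predicts its majority label, whatever $k$, $\chi$ and $\lambda$ are.

Consider a nonempty balanced training set with $j_+$ positive and $j_-$ negative anchors. All scores are $o(1)$. If $j_++j_-\ge1$, the optimality conditions give

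$$\lambda_0\beta_j=\big(A\eta j+O(\delta)-\lambda_1\big)_+,\qquad A=(1+o(1))\frac{j_++j_-}{n}.\tag{11}$$

Suppose $j_+\ne j_-$. Equation (1) says that $\tanh(f_\theta(x_i)/2)$ sums to zero over the training set. Since $\beta\ge0$, this implies

$$\frac{\eta\|\beta\|_1}4\le\tanh\Big(\frac{z\cdot\beta}2\Big)\le\frac n2\big(|b|+\delta|u_{k,\chi}\cdot\beta|\big).$$

If $\beta\ne0$, then $|b|>\delta|u_{k,\chi}\cdot\beta|$, so exactly one type of probe is misclassified. If $\beta=0$, then $b=0$ and both types are. The validation counts of the two types differ by at most $2$.

Suppose instead that $j_+=j_-=j$, and call this event $E_j$. The training set is symmetric, so $b=0$. All probes are correct if $u_{k,\chi}\cdot\beta>0$, and all are wrong otherwise. The events $E_0,E_1,E_2$ have probabilities $q/16$, $q/4$ and $q/16$, up to $2^{-n}$. Here $q=\Theta(1/\sqrt n)$ is the probability that the two types of probe have equal training counts.

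Let $g_{k,\chi}(\lambda)$ be the probability that some $E_j$ occurs and the probes are correct. A bounded number of examples has expected validation share $O(1/n)$. So there is a number $h^\circ$, independent of $k$, $\chi$ and $\lambda$, such that the expected error satisfies

$$h_{k,\chi}(\lambda)\ge h^\circ-g_{k,\chi}(\lambda)-O(1/n).\tag{12}$$

The implied constant is absolute. Equality holds up to $O(1/n)$ if $\beta\neq0$ on every balanced split with $j_+\ne j_-$.

**Step 3: A good coefficient exists.** Let $\tau=\tau(t)$. As in Appendix B.5, choose $\lambda^\tau$ so that, on $E_1$ with $\delta=0$, the coordinates $\beta_j$ are a common positive multiple of $(j-t)_+$. Its $\ell_1$ coefficient is $(2+o(1))\eta t/n$.

By (10), $u_{k,\tau_k}\cdot\beta$ is then a positive multiple of $1-(p-t)/(2p)>0$. It stays positive for small $\delta$. Since $p=4K$, equation (11) also gives $\beta_p>0$ on every balanced split that contains an anchor. Hence

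$$h_{k,\tau_k}(\lambda^\tau)\le h^\circ-q/4+O(1/n).\tag{13}$$

**Step 4: The learner cannot find it.** Fix $\lambda$ and a split in $E_1\cup E_2$. Let $\beta^+$ and $\beta^-$ be the solutions for the two values of $\chi$. By strong convexity they differ by $O(\delta)$.

If $u_{k,+}\cdot\beta^+>0$, then $\beta_j^+>0$ for some $j\le K$. By (11), $\beta_p^+\ge c\eta/n$. For small $\delta$, therefore,

$$u_{k,+}\cdot\beta^++u_{k,-}\cdot\beta^-=u_k\cdot(\beta^+-\beta^-)-\frac{\beta_p^++\beta_p^-}{2p}<0.$$

So the probes cannot be correct for both values of $\chi$ on $E_1\cup E_2$. It follows that $g_{k,+}+g_{k,-}\le2q/16+5q/16=7q/16$. Each term is also at most $3q/8$.

Draw $\tau$ uniformly, and let $\mathcal D_\tau$ be uniform on the datasets $(k,\tau_k)$. At least $99\%$ of the indices $k$ do not appear in the sample, and their signs remain uniform given the sample. The expected average of $g_{k,\tau_k}(\hat\lambda)$ over $k$ is thus at most $7q/32+3q/800<q/4-q/40$. By (12) and (13), the expected excess error is at least $q/40-O(1/n)$. $\square$

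## C Lemmas and proof details for Section 4

### C.1 Proof of Lemma 4.1

Let $n_+\ne n_-$ be the training label counts. If one is zero, the score never vanishes, so assume both are positive. Let $L$ be the loss averaged over the training set. Put $t=2(n_++n_-)/(n\lambda_0)\le2\kappa$. The fitted model $\theta(t)$ is the unique real solution of

$$\Phi(\theta,t):=\big(\beta+t\nabla_\beta L(\theta),\ \partial_bL(\theta)\big)=0.$$

At $t=0$ the unique solution is $(0,b_0)$, where $b_0=\log(n_+/n_-)$. Note that $|b_0|\ge1/n$.

For $t\in[0,2\kappa]$ we have $\|\beta(t)\|\le2\kappa$, and $|b(t)-b_0|\le2\kappa$ by (1). If $|b_0|>4\kappa$, the score has no zeros. Otherwise all scores are bounded by $8\kappa$, so $\partial_b^2L\ge c$ along the path.

Fix $t_0\in[0,2\kappa]$, and let $H=\nabla^2L(\theta(t_0))$. The Jacobian of $\Phi$ in $\theta$ is

$$J=\begin{pmatrix}I+t_0H_{\beta\beta}&t_0H_{\beta b}\\H_{b\beta}&H_{bb}\end{pmatrix}.$$

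Its blocks have bounded operator norms, and $H_{bb}\ge c$. The Schur complement $I+t_0(H_{\beta\beta}-H_{\beta b}H_{b\beta}/H_{bb})$ is at least $I$. Hence $\|J^{-1}\|\le C$.

On the complex unit ball around $\theta(t_0)$, every score has imaginary part at most $\sqrt2<\pi/2$ in magnitude. On that strip $\sigma,\sigma',\sigma''$ are bounded. So, for $|t-t_0|\le1$, the first and second derivatives of $\Phi$ have bounded operator norms, independently of $p$ and $n$.

There are therefore constants $r_1,r_2>0$ with the following property. For complex $|t-t_0|<r_2$, the map $\theta\mapsto\theta-J^{-1}\Phi(\theta,t)$ is a $\frac12$-contraction of the closed complex ball of radius $r_1$ around $\theta(t_0)$ into itself.

The iterates started at $\theta(t_0)$ converge uniformly. The fixed point is thus holomorphic in $t$ and real for real $t$, so it agrees with $\theta(t)$ on the segment $[0,2\kappa]$. By the identity theorem, the extensions for different $t_0$ agree on overlaps.

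The score of $x$ is now holomorphic and bounded by a constant on the $r_2$-neighborhood of $[0,2\kappa]$. Map this neighborhood conformally onto the unit disc, sending $0$ to $0$. The segment lands in a disc of radius less than $1$ that depends only on $\kappa$. Jensen's formula gives $O(\log(C/|b_0|))=O(\log n)$ zeros. $\square$

### C.2 Proof of Theorem 4.2

Let $\tilde h(\lambda,P)$ equal $h(\lambda,P)$ if the training set is unbalanced, and zero otherwise. Replacing $h$ by $\tilde h$ changes $\mathrm{Dev}_T$ by at most $2q$.

By Lemma 4.1, the error indicator of each validation example has total variation at most $Z=O(\log n)$ in $\lambda$. The same holds for their average $\tilde h$. For any $T$ instances, the curve $\lambda\mapsto(\tilde h(\lambda,P^{(t)}))_{t\le T}$ therefore has variation at most $Z$ in the empirical $L_1$ norm.

Group the values of $\lambda$ by accumulated variation. This gives at most $1+Z/\epsilon^2$ sets of $L_1$ diameter at most $\epsilon^2$, and hence of $L_2$ diameter at most $\epsilon$. Dudley's bound is then $O(\sqrt{\log(2+Z)/T})$.

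For a uniform split, count the positive training examples together with the negative validation examples. This count is $\mathrm{Bin}(n,1/2)$, and balance fixes its value. So $q\le1/\sqrt n$. $\square$

### C.3 Proof of Lemma 4.3

We treat both penalties together as $\frac{\lambda_0}2\|\beta\|^2+\lambda_1\|\beta\|_1$, with one coefficient equal to zero.

**Step 1: A base problem.** For the measure $\frac15(\delta_{e_1}+\delta_{e_2})$, the solution is $(s,s)$ whenever $s>0$ satisfies

$$\sigma(-s)/5=\lambda_0s+\lambda_1.$$

The admissible coefficients give a set of values $s$ that contains a nondegenerate compact interval $I\subset(0,\infty)$. Choose $K$ equally spaced points $s_\tau\in I$, indexed by $\tau\in\{\pm1\}^N$. Let $\lambda^\tau$ be the corresponding coefficients.

Lagrange interpolation in $s^2$ gives an odd polynomial $G_k$ of degree less than $2K$ with $G_k(s_\tau)=\tau_k$ for all $\tau$. The absolute values of its coefficients sum to at most $e^{O(K^2)}$.

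**Step 2: Approximating $G_k$ by sigmoids.** Let $j<2K$ be odd. Take the $j$th forward difference of $r\mapsto\sigma(-rs)$ at $r=\rho$, with step $\rho$. It equals $\rho^j(-s)^j\sigma^{(j)}(-r's)$ for some $r'\in[0,2K\rho]$.

We have $\sigma(t)=\frac12+\frac12\tanh(t/2)$, and the odd derivatives of $\tanh$ at $0$ are nonzero integers. So $|\sigma^{(j)}(0)|\ge2^{-j-1}$. Cauchy's estimate gives $|\sigma^{(j+1)}|\le(j+1)!$ on $\mathbb R$. Dividing the difference by $(-\rho)^j\sigma^{(j)}(0)$ therefore approximates $s^j$ within $\rho e^{O(K^2)}$ on $[0,1+\max I]$.

Take $\rho=e^{-C_1K^2}$ with $C_1$ large, and combine these approximations. For each $k$ we obtain numbers $c_1,\dots,c_{2K}$ such that, on that interval,

$$\Big|\sum_{i=1}^{2K}c_i\,\sigma(-i\rho s)-G_k(s)\Big|\le\frac14,\qquad A:=1+\sum_i|c_i|\le e^{O(K^3)}.$$

**Step 3: The measures.** Define

$$z_i=\frac\rho2\Big(i+\frac{c_i}A,\ i-\frac{c_i}A\Big),\qquad\nu_k=\frac{\delta_{e_1}+\delta_{e_2}}5+\frac1{20K}\sum_{i=1}^{2K}\delta_{z_i},\qquad u_k=\frac{e_1-e_2}{\sqrt2}.$$

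The total mass is $1/2$. Each $z_i$ has nonnegative entries that sum to $i\rho$.

The base objective is strongly convex near $(s_\tau,s_\tau)$, with a constant modulus. The added terms are convex, with gradient $O(K\rho)$. So $\beta=\beta_{\nu_k}(\lambda^\tau)$ is within $O(K\rho)$ of $(s_\tau,s_\tau)$. In particular, both coordinates exceed a positive constant, and every atom has $z\cdot\beta\ge c\rho$.

Write $s=(\beta_1+\beta_2)/2$ and $v=\beta_1-\beta_2$. For $C_1$ large, $|G_k(s)-\tau_k|\le1/4$. Thus $S=\sum_ic_i\sigma(-i\rho s)$ satisfies $\tau_kS\ge1/2$. Subtracting the two optimality equations gives

$$\frac{\sigma(-\beta_2)-\sigma(-\beta_1)}5+\lambda_0v=\frac{\rho}{20KA}\sum_ic_i\,\sigma\Big(-i\rho s-\frac{\rho c_iv}{2A}\Big).$$

By the mean value theorem, the left side is $v$ times a number in $(0,\lambda_0+1]$. The right side is $\rho S/(20KA)$ minus $v$ times a number in $[0,1]$. Hence

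$$\tau_kv\ge\frac{\rho}{40KA(\lambda_0+2)}\ge e^{-O(K^3)}.$$

All conditions of Definition 1 therefore hold with $\gamma=e^{-CK^3}$. $\square$

### C.4 Proof of Theorem 4.5

The $\ell_2$ coefficient of [1] differs from ours by a factor of $2$, which only rescales its interval. Take the pairs from Lemma 4.3. The $k$th training set has $20K\nu_k(z)$ copies of $(z,+1)$ for each atom $z$, and $10K$ copies of $(0,-1)$. Its average loss is $\int\ell(z\cdot\beta)\,d\nu_k$ plus a constant, so its solution is $\beta_{\nu_k}(\lambda)$.

Give instance $(k,\chi)$ the single validation example $(u_k,\chi)$. At $\lambda^\tau$ its error is zero exactly when $\chi=\tau_k$. So the instances $(k,+1)$ are shattered.

Now take $N=2T$ and draw $\tau$ uniformly. Use the uniform distribution on the instances $(k,\tau_k)$, for which $\lambda^\tau$ has zero error. At least half of the indices are absent from the sample, and their signs remain uniform. Every $\lambda$ errs on at least one of $(k,+1)$ and $(k,-1)$. The learner's expected error is therefore at least $1/4$ for some $\tau$. $\square$
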